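# Monotone Submodular $k$-Partitioning: Four Rounds of Queries Suffice, and One Round Cannot Beat 2

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the problem (Mon-Sub-$k$-MP) of splitting a ground set into $k$ non-empty sets $S_1,\dots,S_k$ so as to minimize $\sum_i f(S_i)$, where $f$ is a non-negative monotone submodular function given by a value oracle. Santiago gave a 2-approximation whose queries are all fixed in advance, and showed that beating $4/3$ takes exponentially many queries. The factor $4/3$ was later attained by an algorithm based on exact submodular minimization.

We ask how many adaptive rounds of queries separate these two factors. We show that in one round the factor 2 is optimal: improving it by a constant requires $2^{\Omega(n)}$ queries, even for a fixed value of $k$. We then give, for every fixed $\epsilon>0$, a deterministic polynomial-time $(4/3+\epsilon)$-approximation that uses four rounds. The number of rounds does not depend on $n$, $k$ or $\epsilon$.

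## 1 Introduction

A set function $f:2^V\to\mathbb R$ is *submodular* if $f(A)+f(B)\ge f(A\cup B)+f(A\cap B)$ for all $A,B\subseteq V$. It is *monotone* if $f(A)\le f(B)$ whenever $A\subseteq B$. We access $f$ through a *value oracle* and write $n=|V|$. This paper concerns the following problem, for non-negative monotone submodular $f$ and $2\le k\le n$:

$$(\text{Mon-Sub-}k\text{-MP})\qquad \min \sum_{i=1}^k f(S_i):\quad S_1\uplus\dots\uplus S_k=V \ \text{ and }\ S_i\neq\emptyset \text{ for all } i\in[k].$$

Santiago [1] showed that a 2-approximation is obtained by making the $k-1$ cheapest elements singletons and keeping everything else together. This algorithm is *non-adaptive*, since none of its queries depends on the answer to another. The same paper rules out factors below $4/3$ with polynomially many queries, however adaptive they are.

This raises the question of what adaptivity buys. An algorithm uses *$r$ rounds* if it submits $r$ batches of queries, each depending only on the answers to earlier batches. Can a better choice of non-adaptive queries beat 2? How many rounds does it take to reach $4/3$?

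### 1.1 Related work

**Partitioning.** Zhao, Nagamochi and Ibaraki [2] obtained a $(2-2/k)$-approximation by $k-1$ successive splits. Chandrasekaran and Wang [3] obtained the optimal factor $4/3$ by analyzing an algorithm of Narayanan, Roy and Patkar [4]. That algorithm computes the principal partition sequence [5], which describes the minimizers of $\sum_{A\in\mathcal P}f(A)-\lambda|\mathcal P|$ for all $\lambda$. Versions with terminals and with matroid constraints are studied in [6, 7].

**Adaptivity.** Balkanski and Singer [8] showed that a constant-factor approximation for monotone submodular maximization under a cardinality constraint needs $\Omega(\log n/\log\log n)$ rounds with polynomially many queries. Exact submodular minimization, on which the known algorithms for the principal partition sequence rely, needs $\widetilde\Omega(n)$ rounds in general [9]. Chakrabarty, Graur, Jiang and Sidford [10] minimize integer-valued functions bounded by $M$ in two rounds with $n^{O(M)}$ queries. The round complexity of *learning* a hidden partition is studied in [11, 12].

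We are not aware of any earlier constant-round algorithm for Mon-Sub-$k$-MP with a constant factor below 2, or of any lower bound above $4/3$ for a restricted number of rounds.

### 1.2 Our contributions

Our first result shows that Santiago's factor is optimal among non-adaptive algorithms.

**Theorem 1.** *Let $p\ge4$ be a fixed integer and $k=p^2-p+1$. Any one-round algorithm for Mon-Sub-$k$-MP, possibly randomized, with expected approximation factor at most $2-6/p$ makes $2^{\Omega(n)}$ queries for infinitely many $n$.*

Our main result is that four rounds reach the threshold of fully adaptive algorithms.

**Theorem 2.** *For every $\epsilon\in(0,1)$ there is a deterministic $(4/3+\epsilon)$-approximation for Mon-Sub-$k$-MP, with $k$ part of the input, that uses four rounds and $n^{O(\epsilon^{-3})}$ queries. It runs in polynomial time for fixed $\epsilon$.*

| Rounds | Approximation | Hardness |
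|---|---|---|
| One | $2$ [1] | $2-\epsilon$ (Theorem 1) |
| Four | $4/3+\epsilon$ (Theorem 2) | $4/3-\epsilon$ [1] |
| Unrestricted | $4/3$ [3] | $4/3-\epsilon$ [1] |

*Table 1: Factors achievable with polynomially many queries.*

The algorithm has two stages of two rounds each. The first (Section 3) finds all parts of small value in a sequence of near-optimal partitions. It then remains to decide which of these to extract and which to leave in one large part. The second stage (Section 4) makes this decision without solving a submodular minimization problem. Either a solution it has already tried is good, or the failed attempts give linear constraints on the optimum from which a good solution can be computed.

Some ingredients come from earlier work. Comparing the optimum with a mixture of two nested partitions follows [3, 4]. Recovering a set as the closure of a small subset is the idea behind the two-round algorithm of [10]. Hiding information from all large queries behind a large random set is familiar from lower bounds such as [8].

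**Notation.** We may assume $f(\emptyset)=0$, since this changes neither the hypotheses nor the objective. We write $f(v)=f(\{v\})$ and $f(A\mid B)=f(A\cup B)-f(B)$. For a partition $\mathcal P$, let $f(\mathcal P)=\sum_{A\in\mathcal P}f(A)$. The optimal value is $OPT$. Both $f(V)$ and the sum of the $k$ smallest singleton values are at most $OPT$.

Fix an order $v_1,\dots,v_n$ of $V$. The *greedy vector* $w^S$ of $S\subseteq V$ has $w^S(v_i)=f(v_i\mid S\cap\{v_1,\dots,v_{i-1}\})$ for $v_i\in S$, and is zero elsewhere. Given $S$, it takes one round of at most $n$ queries to compute. Monotonicity and submodularity give
$$w^S\ge0,\qquad w^S(V)=f(S),\qquad w^S(T)\le f(T)\ \text{ for all }T\subseteq V.$$

## 2 A 2-factor oracle hardness for one round

We build groups of nearly interchangeable elements. A few groups are expensive to separate, and one round cannot tell which.

Let $t$ be a positive integer and $n=2p^4kt$. Choose a uniformly random set $Z\subset V$ of size $n/2$. Cut $V\setminus Z$, in order, into $p^2$ *groups* of size $p^2kt$. Independently of $Z$, declare $p$ uniformly chosen groups *bad* and the other $k-1$ groups *good*. Let $\mathrm{Bad}$ and $\mathrm{Good}$ be the corresponding unions, and define
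$$h(S)=\min\Big\{p,\ \ p\,|S\cap Z|+\frac{|S\cap \mathrm{Bad}|+\min\{|S\cap\mathrm{Good}|,t\}}{pt}\Big\},$$
$$f(S)=h(S)+\#\{\text{groups that meet }S\}.$$
Sums of monotone submodular functions, and their minima with constants, are monotone submodular. Hence so is $f$.

**Claim 1.** *We have $OPT\le p^2+2p$. Conditioned on $Z$, any $k$-partition chosen independently of the bad groups has expected cost at least $p^2+k$.*

*Proof.* Make each good group a part, and let $\mathrm{Bad}\cup Z$ be the last part. This costs $(p^2-p)(1+1/p)+2p\le p^2+2p$.

Now fix a $k$-partition. For each group, choose as its *owner* a part containing at least $p^2t$ of its elements. The incidences between groups and their owners contribute $p^2$ to the cost. Each of the $k$ parts contributes at least one more unit in expectation:

- A part that owns a group has $h=p$ if that group is bad, which happens with probability $1/p$.
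- A part that owns no group but meets one pays for that incidence.
- A part that meets no group lies in $Z$ and has $h=p$. ∎

*Proof of Theorem 1.* Fix the random bits of the algorithm. Its $q$ queries are then fixed sets. A set of size greater than $t$ avoids $Z$ with probability at most $2^{-t}$. So with probability at least $1-q2^{-t}$, every query either meets $Z$ or has size at most $t$.

If $S$ meets $Z$ then $h(S)=p$. If $S$ avoids $Z$ and $|S|\le t$, then $h(S)=|S|/(pt)$. For such a choice of $Z$, the answers and hence the output do not depend on which groups are bad.

Suppose $q\le 2^t/(2p)$. By Claim 1, the expected cost is at least
$$\Big(1-\frac1{2p}\Big)(2p^2-p+1)\ \ge\ 2p^2-2p\ >\ \Big(2-\frac6p\Big)(p^2+2p).$$
Thus the factor exceeds $2-6/p$ on some instance. As $t=\Omega(n)$ for fixed $p$, the theorem follows. ∎

## 3 From partitioning to extracting items

An *extraction instance* consists of a set $I$ of *items* and an integer $m$ with $1\le m\le |I|$. Items are pairwise disjoint subsets of $V$, and several distinct items may be empty. Each item $i$ has a known cost $c_i\ge f(i)$. For $X\subseteq I$, put
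$$\operatorname{rest}(X)=V\setminus\bigcup X,\qquad \operatorname{cost}(X)=f(\operatorname{rest}(X))+\sum_{i\in X}c_i .$$
The goal is to find a cheap $X$ with $|X|=m$. Our benchmark $\Lambda$ is the minimum of $\mathbb E\operatorname{cost}(X^*)$ over random sets $X^*\subseteq I$ with $\mathbb E|X^*|=m$.

Let $s$ be the $k$-th smallest singleton value. If $s=0$, Santiago's partition costs at most $f(V)$ and is optimal, so assume $s>0$.

Given a partition $\mathcal J$ of $V$ and a *root* $r\in V$, define the instance $I(\mathcal J,r)$ with $m=k-1$. Its items are the parts of $\mathcal J$ that avoid $r$, each at its value under $f$, and $k-1$ empty *tokens* of cost $s$.

A solution $X$ yields a $k$-partition of cost at most $\operatorname{cost}(X)$, with no further queries. Start with the non-empty items of $X$ and the set $\operatorname{rest}(X)$, which contains $r$. For each token in $X$, find two of the $k$ cheapest elements that share a part, and split one of them off. Such a pair exists while there are fewer than $k$ parts, and each split costs at most $s$.

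**Theorem 3.** *Let $1/\epsilon\ge2$ be an integer. With two rounds and $n^{O(\epsilon^{-3})}$ queries, we can list $O(n^2/\epsilon^2)$ instances $I(\mathcal J,r)$, one of which has $\Lambda\le(1+\epsilon)(1+3\epsilon)\,OPT$.*

### 3.1 A sequence of near-optimal partitions

Let $\delta=\epsilon^2s$ and $J=\epsilon^{-2}-1$. For $0\le j\le J$, define
$$\lambda_j=j\delta,\qquad V_j=\{v: f(v)\ge\max\{\epsilon s,\lambda_j+\delta\}\},\qquad g_j(\mathcal Q)=f(\mathcal Q)-\lambda_j|\mathcal Q|.$$
Since $\lambda_J+\delta=s$, every element outside $V_j$ has value below $s$.

Let $\mathcal P_j$ consist of the singletons of $V\setminus V_j$, together with a partition of $V_j$ that minimizes $g_j$ and, subject to that, has the fewest parts. These partitions appear only in the analysis.

Call a non-empty set $A\subseteq V_j$ *$j$-cohesive* if $\{A\}$ minimizes $g_j$ among the partitions of $A$. The parts of $\mathcal P_j$ inside $V_j$ are $j$-cohesive.

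**Claim 2.**

1. *Every $j$-cohesive set lies within one part of $\mathcal P_j$.*
2. *$f(\mathcal P_j)+\lambda_j(k-|\mathcal P_j|)\le(1+\epsilon)OPT$.*
3. *For $j<J$, the partition $\mathcal P_{j+1}$ refines $\mathcal P_j$. If it splits a part $S$ into $q$ pieces, their total value is at most $f(S)+(\lambda_j+2\delta)(q-1)$.*

*Proof.* (1) Suppose a $j$-cohesive set $A$ meets the parts $Y_1,\dots,Y_q$, where $q\ge2$. Uncrossing $A$ with these parts in turn gives
$$f\Big(\bigcup_iY_i\Big)+\sum_if(A\cap Y_i)\le f(A)+\sum_if(Y_i).$$
Cohesiveness gives $f(A)\le\sum_if(A\cap Y_i)-(q-1)\lambda_j$. Hence merging the $Y_i$ does not increase $g_j$, contrary to the choice of $\mathcal P_j$.

(2) Start from an optimal $k$-partition and split off the elements of $V\setminus V_j$ as singletons. Splitting off $v$ raises $g_j$ by at most $f(v)-\lambda_j\le\epsilon s$.

To count the splits, let $C=\{v:f(v)<s\}$, so $|C|<k$. Let $N\le OPT/s$ be the number of optimal parts not contained in $C$. Even isolating every element of $C$ takes only $|C|+N-k\le N$ splits. Therefore $g_j(\mathcal P_j)\le OPT-\lambda_jk+\epsilon\, OPT$.

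(3) A $(j+1)$-cohesive set is also $j$-cohesive, so refinement follows from (1). The bound is trivial for singletons, so let $S\subseteq V_j$. Each element of $S\setminus V_{j+1}$ is a piece of value below $\lambda_j+2\delta$. If $q'\ge1$ pieces lie in $V_{j+1}$, merging them does not lower $g_{j+1}$. Their total value is therefore at most $f(S)+\lambda_{j+1}(q'-1)$. If $q'=0$, charge one of the singletons to $f(S)$. ∎

### 3.2 Finding the small parts in two rounds

Call a set $A$ *small* if $f(A)\le s/\epsilon$. Put $\kappa=\epsilon^{-3}$. For $|K|\le\kappa$, define
$$\operatorname{cl}(K)=\{v\in V:f(v\mid K)<\delta\}.$$

**Claim 3.** *Let $\mathcal Q$ minimize $g_j$ among the partitions of a set $U\subseteq V_j$. Every small part $A\in\mathcal Q$ equals $\operatorname{cl}(K)\cap U$ for some $K$ with $|K|\le\kappa$.*

*Proof.* Start with $K=\emptyset$. While some $v\in A$ has $f(v\mid K)\ge\delta$, add it to $K$. At the end $A\subseteq\operatorname{cl}(K)$ and $|K|\le f(A)/\delta\le\kappa$.

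Now let $v\in U\setminus A$ lie in the part $A'$. Merging $A$ and $A'$ does not lower $g_j$, so
$$f(A')-\lambda_j\ \le\ f(A'\mid A)\ \le\ f(v\mid A)+f(A')-f(v).$$
Thus $f(v\mid K)\ge f(v\mid A)\ge f(v)-\lambda_j\ge\delta$, and $v\notin\operatorname{cl}(K)$. ∎

In **round one** we query all sets of size at most $\kappa+1$. This determines $s$, the sets $V_j$ and all closures. In **round two** we query all sets $\operatorname{cl}(K)\cap\operatorname{cl}(K')\cap V_j$, which we call *candidates*.

We can now decide whether a small non-empty set $A=\operatorname{cl}(K)\cap V_j$ is $j$-cohesive. By Claim 3, a $g_j$-minimizing partition of $A$ consists of candidates. It has at most $\kappa$ parts, since each part contributes at least $\delta$ to $g_j$ and the total is at most $s/\epsilon$. So it suffices to compare $\{A\}$ with its partitions into at most $\kappa$ candidates.

Scan the small $j$-cohesive sets of the form $\operatorname{cl}(K)\cap V_j$ by decreasing cardinality. Keep each set that is disjoint from those already kept. Add the uncovered elements of $V$ as singletons, and call the resulting partition $\mathcal J_j$.

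*Every small part of $\mathcal P_j$ belongs to $\mathcal J_j$.* This is clear for the singletons outside $V_j$. Any other small part is scanned, by Claim 3. It is kept, because by Claim 2(1) every $j$-cohesive set that meets it is contained in it.

For $j<J$ and $1\le h\le n$, form $\mathcal J_{j,h}$ from $\mathcal J_j$ as follows. Replace each part that meets $\{v_1,\dots,v_h\}$ by its non-empty intersections with the parts of $\mathcal J_{j+1}$. All resulting parts are candidates or singletons, so their values are known.

*Proof of Theorem 3.* We list $I(\mathcal J,r)$ for all roots $r$ and all $\mathcal J$ of the form $\mathcal J_j$ or $\mathcal J_{j,h}$. We first find a listed pair $(\mathcal J,r)$ and a random partition $\mathcal R$ such that every small part of $\mathcal R$ avoiding $r$ belongs to $\mathcal J$, and
$$\mathbb E|\mathcal R|\le k,\qquad \mathbb Ef(\mathcal R)+s\,(k-\mathbb E|\mathcal R|)\le(1+3\epsilon)OPT.\tag{1}$$

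By subadditivity, $V_0$ is a single part of $\mathcal P_0$, so $|\mathcal P_0|\le k$. Let $j$ be the largest index with $|\mathcal P_j|\le k$. Among the $k$ cheapest elements, $k-|V\setminus V_0|$ have value at least $\epsilon s$. Hence $k-|\mathcal P_j|\le OPT/(\epsilon s)$, and Claim 2(2) gives
$$f(\mathcal P_j)+(\lambda_j+2\delta)(k-|\mathcal P_j|)\le(1+3\epsilon)OPT.\tag{2}$$

If $j=J$, take $\mathcal R=\mathcal P_J$, $\mathcal J=\mathcal J_J$ and any root. Then (1) follows from (2), since $s=\lambda_J+\delta$.

Otherwise, for $0\le h\le n$, obtain $\mathcal R_h$ from $\mathcal P_j$ by refining, according to $\mathcal P_{j+1}$, each small part that meets $\{v_1,\dots,v_h\}$. Put $\mathcal R_{n+1}=\mathcal P_{j+1}$. Let $h\ge1$ be the first index with $|\mathcal R_h|>k$. Choose $\mathcal R$ randomly from $\{\mathcal R_{h-1},\mathcal R_h\}$ so that $\mathbb E|\mathcal R|=k$. Claim 2(3) and (2) give (1). The pair $(\mathcal J,r)$ is chosen as follows.

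- If $h\le n$, take $\mathcal J=\mathcal J_{j,h}$ and $r=v_h$. The small parts of $\mathcal R_h$ belong to $\mathcal J$, and the only part of $\mathcal R_{h-1}$ missing from $\mathcal R_h$ contains $r$.
- If $h=n+1$, take $\mathcal J=\mathcal J_{j+1}$ and any root. Every small part of either partition is a small part of $\mathcal P_{j+1}$.

Now let $X$ be the set of small parts of $\mathcal R$ that avoid $r$. Subadditivity gives $\operatorname{cost}(X)\le f(\mathcal R)$. At most $\epsilon f(\mathcal R)/s$ parts are not small, so
$$|\mathcal R|-1-\epsilon f(\mathcal R)/s\ \le\ |X|\ \le\ |\mathcal R|-1.$$
Add tokens at random to raise the expected size to $k-1$. The expected cost is then at most $(1+\epsilon)\mathbb Ef(\mathcal R)+s(k-\mathbb E|\mathcal R|)$, and (1) completes the proof. ∎

## 4 A $(4/3+\epsilon)$-approximation for extraction in two rounds

**Theorem 4.** *Given an extraction instance and the greedy vector $w^V$, two rounds with $2^{O(1/\epsilon)}\operatorname{poly}(n,|I|)$ queries suffice to find and evaluate a set $X$ with $|X|=m$ and $\operatorname{cost}(X)\le\frac43(1+\epsilon)\Lambda$.*

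### 4.1 The algorithm

Round positive costs up to powers of $1+\epsilon$. This raises $\Lambda$ by a factor of at most $1+\epsilon$. We show a factor of $4/3$ for the rounded instance.

Let $X_0$ consist of $m$ cheapest items. If they all have cost zero, then $\operatorname{cost}(X_0)\le f(V)\le\Lambda$. Otherwise, scale $f$ and $c$ so that the largest cost in $X_0$ is 1. Define
$$Y=\Big\{y\in[0,1]^I:\sum_iy_i=m\Big\}.$$

**Probes.** To *probe* $y\in Y$, write $y$ as the expected indicator vector of a random $m$-element set $X$ taking at most $|I|$ values. Then compute $w=\mathbb E\,w^{\operatorname{rest}(X)}$, which takes one round. We also use an *initial probe*, which pairs the indicator vector $y^0$ of $X_0$ with $w=w^V$.

For any probe $(y,w)$, let $w_i$ be the total weight of item $i$, and let $u_i=w_i/c_i\in[0,1]$, with $u_i=0$ if $c_i=0$. All probes except the initial one satisfy $u_i\le1-y_i$. Define
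$$A=w(V)+\sum_ic_iy_i,\qquad B(z)=w(V)+\sum_i(c_i-w_i)z_i .$$
We call $A$ the *value* of the probe. Some $m$-element set used by the probe has cost at most $A$.

Let $X^*$ attain $\Lambda$, and let $z^*\in Y$ be its vector of marginals. Since $w(T)\le f(T)$ for all $T$, every probe satisfies
$$B(z^*)\le\Lambda.\tag{3}$$
Also, $f(\operatorname{rest}(X))\le f(\operatorname{rest}(X^*))+\sum_{i\in X^*\setminus X}c_i$. Taking $X$ and $X^*$ independent, we see that probing $y$ gives a value
$$A\le\Lambda+W(y,z^*),\qquad\text{where } W(y,z)=\sum_ic_iy_i(1-z_i).\tag{4}$$

**Standard vectors.** Let $u^0$ come from the initial probe. We use two kinds of building blocks.

- For each cost $\gamma\in[1/2,2]$, the *bundle* of cost $\gamma$ is the restriction of $u^0$ to the items of that cost. There are $O(1/\epsilon)$ non-zero bundles, and we ignore the rest.
- For $i\in X_0$, the *leftover* of $i$ is the vector supported on $i$ with mass $1-u_i^0$ if $c_i\ge1/2$, and mass 1 otherwise.

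Order the leftovers by cost. A vector in $Y$ is *standard* if it is the sum of an initial segment of the leftovers, some bundles, and a fraction of either the next leftover or one more bundle. There are at most $2^{O(1/\epsilon)}|I|$ standard vectors.

In the **first round**, evaluate $X_0$ and probe all standard vectors. Over these probes and the initial one, let $A_{\min}$ be the smallest value and $D(z)=\frac13\max B(z)$. Put
$$\mathcal Z=\{z\in Y:4D(z)\le A_{\min}\}.$$
The key fact is the following, proved in Section 4.2.

**Claim 4.** *For every $z\in\mathcal Z$ there is $y\in Y$ with $W(y,z)\le D(z)$.*

The function $W(y,z)-D(z)$ is linear in $y$ and concave in $z$, and $\mathcal Z$ is a polytope. If $\mathcal Z$ is non-empty, the minimax theorem therefore gives one vector $\hat y\in Y$ with $W(\hat y,z)\le D(z)$ for *all* $z\in\mathcal Z$. It can be found by linear programming, without queries.

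In the **second round**, probe $\hat y$ if $\mathcal Z$ is non-empty. Return the cheapest set evaluated in either round.

*Proof of Theorem 4.* By (3), $D(z^*)\le\Lambda/3$. If $z^*\notin\mathcal Z$, then $A_{\min}<4D(z^*)\le\frac43\Lambda$. If $z^*\in\mathcal Z$, then by (4) the last probe has value at most $\Lambda+D(z^*)\le\frac43\Lambda$. ∎

### 4.2 Proof of Claim 4

Fix $z\in\mathcal Z$, and write $D=D(z)$ and $e_i=c_i(1-z_i)$. We use the initial probe and one standard probe, chosen as follows.

Give the leftover of $i$ the *score* $c_i$. Give each bundle the average of $e_i$, weighted by the bundle, as its score. Take leftovers and bundles by increasing score until their mass is $m$, using the last one fractionally. Ties between leftovers follow their fixed order. This gives a standard vector $y^1$, whose probe has vector $u^1$.

Let $\theta$ be the largest score used. The leftovers and the bundles of cost at most 1 cover $X_0$, so $\theta\le1$.

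**Pieces.** Cut each item into finitely many *pieces* of total mass 1. Each piece inherits $c,z,e$ from its item and gets labels $y^0,u^0,y^1,u^1\in\{0,1\}$. For each label, the mass of the pieces of $i$ on which it equals 1 is the corresponding coordinate of $i$.

Specifically, first split each item according to $u^0$. Bundles and leftovers then become disjoint sets of pieces, and all pieces in bundles have $u^0=1$. Next give $y^1=1$ to the portions used above. Finally, place the labels $u^1=1$ on pieces with $y^1=0$, which is possible because $u^1_i\le 1-y^1_i$.

Put $\chi=1$ for pieces that lie in a bundle and have $y^1=0$, and $\chi=0$ otherwise. Sums below run over pieces, weighted by mass. For each piece and $q\in\{0,1\}$, define
$$x=c-1,\qquad d^q=u^qcz+x(y^q-z),\qquad B^q=cz+u^qe .$$
For probe $q$, the sum $\sum B^q$ is at most $B(z)$. Since $\sum y^q=\sum z=m$, the sum $\sum d^q$ equals $A-B(z)$. As $z\in\mathcal Z$, we get
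$$\sum d^q\ge D,\qquad\sum B^q\le3D\qquad(q=0,1).\tag{5}$$

Within each bundle, replace $z$ on the pieces with $y^1=1$ by its average over those pieces, and update $e=c(1-z)$. These pieces share the values of $c,u^0,u^1$, so $\sum z$ and the sums in (5) do not change. Now every piece with $y^1=1$ has $e\le\theta$.

**The vector $y$.** Let $\mu$ be the least number such that the pieces with $e\le\mu$ have mass at least $m$. Then $\mu\le\theta\le1$. Form $y\in Y$ from all pieces with $e<\mu$ and a common fraction of those with $e=\mu$. The averaged pieces of a bundle are all taken in the same proportion, so averaging does not affect $W(y,z)$. Hence
$$W(y,z)=\mu m-\sum(\mu-e)^+=\sum\ell,\qquad\text{where }\ell=\min\{\mu z,\ (c-\mu)(1-z)\}.$$
We must show that $\sum\ell\le D$. The construction gives three facts.

- **(a)** We have $x\le0$ if $y^0=1$, and $x\ge0$ if $y^0=0$. In particular, $x(1-y^0-u^0)\ge0$.
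- **(b)** We have $\sum\chi(\mu-e)\le0$, since the unused portion of a bundle has average $e$ at least $\theta$.
- **(c)** A piece with $y^1=\chi=0$ has $c\ge\mu$. Indeed, it is an unused part of a leftover, or its item is outside $X_0$.

We prove an inequality for each piece and then sum. For fixed $c$ and labels, both sides will be affine in $z$ on either side of the point $e=\mu$. So it suffices to check $z=0$, $z=1$, and, when $0<\mu<c$, the point $z=1-\mu/c$. The values there are:

| Point | $\ell$ | $d^q$ | $B^q$ |
|---|---|---|---|
| $z=0$ | $\le0$ | $xy^q$ | $u^qc$ |
| $z=1$ | $0$ | $u^qc-x(1-y^q)$ | $c$ |
| $e=\mu$ | $\mu z$ | $z-(1-\mu)(1-u^q)-x(1-y^q-u^q)$ | $c-\mu+\mu u^q$ |

**Case 1: $\mu\le1/2$.** We show that every piece satisfies
$$(3-4\mu)\,\ell+\mu\, d^0\le(1-\mu)B^0.\tag{6}$$
At $z=0$, the left side is non-positive by (a). At $z=1$, it is at most $\mu c\le(1-\mu)c$. At $e=\mu$, the right side minus the left side equals
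$$(1-\mu)\frac{(c-2\mu)^2}{c}+\mu x(1-y^0-u^0)\ \ge\ 0 .$$
Summing (6) and using (5) gives $(3-4\mu)\sum\ell+\mu D\le3(1-\mu)D$. Thus $\sum\ell\le D$.

**Case 2: $1/2<\mu\le1$.** Put $b=2\mu-1\in(0,1]$ and $\nu=b/\mu$. Define $\beta_0,\beta_1\ge0$ by
$$\mu\beta_0=\mu(1-\mu)+\tfrac78b^2,\qquad\mu\beta_1=b(1-\mu)+\tfrac18b^2 .$$
Then $\beta_0+\beta_1=\mu$. We show that every piece satisfies
$$\ell+\mu\, d^0+b\,d^1\le\beta_0B^0+\beta_1B^1+\nu\chi(\mu-e).\tag{7}$$
Summing (7) and using (5) and (b) gives $\sum\ell+(3\mu-1)D\le3\mu D$, as required.

*The point $z=0$.* By (a), it suffices to show
$$bxy^1+\nu\chi(c-\mu)\le\beta_0u^0c.$$
Outside bundles, $\chi=0$ and $xy^1\le0$. Inside a bundle, $u^0=1$, $c\le2$, and exactly one of $y^1,\chi$ equals 1. Since $bx\le\nu(c-\mu)$ when $x\ge0$, we only need $\nu(c-\mu)\le\beta_0c$ for $c\le2$. The worst case is $c=2$, where it follows from
$$2\mu\beta_0-b(2-\mu)=7\mu^2-10\mu+\tfrac{15}4>0 .$$

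*The point $z=1$.* The right side of (7) is $\mu c+b\chi$, and $d^0\le u^0c$. Also, $d^1=0$ if $y^1=1$, and $d^1\le1$ otherwise. This settles all pieces with $y^1=1$ or $\chi=1$.

Any other piece lies outside the bundles, and has $c\ge\mu$ by (c). If $u^0=0$, the left side is at most $b\le\mu^2\le\mu c$. If $u^0=1$, then $c>2$ because the piece is in no bundle. Then $d^0=1$, and the left side is at most $3\mu-1\le\mu c$.

*The point $e=\mu$.* Substituting from the table, the right side of (7) minus the left side equals
$$\frac{\mu x(x-2b)}c+\mu x(1-y^0-u^0)+bx(1-y^1-u^1)+\frac{b^2}8(7u^0+u^1).\tag{8}$$
The second term is non-negative by (a), and $y^1+u^1\le1$. There are three possibilities.

- Suppose $x\le0$. The first term is at least $2\mu b|x|\ge b|x|$, and the third is at least $-b|x|$.

- Suppose $x>0$ and $u^0=1$. The third term is non-negative, so it suffices to show $\mu x(2b-x)/c\le\frac78b^2$. For $x\le b/2$, use $\mu/c\le1$ and $x(2b-x)\le\frac34b^2$. For $x\ge b/2$, use $\mu/c\le\frac{1+b}{2+b}\le\frac23$ and $x(2b-x)\le b^2$.

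- Suppose $x>0$ and $u^0=0$. Then $y^0=y^1=0$, and the first two terms add up to
$$\frac{\mu x(2x+1-2b)}{c}\ \ge\ \frac\mu c\,x(2x-b)\ \ge\ -\min\{bx,\ b^2/8\}.$$
The last two terms add up to $bx$ if $u^1=0$, and to $b^2/8$ if $u^1=1$.

So (8) is non-negative. This proves (7) and Claim 4. ∎

### 4.3 Combining the two stages

*Proof of Theorem 2.* Run the two rounds of Theorem 3, and compute $w^V$ during the first. In rounds three and four, apply Theorem 4 to all listed instances in parallel. Convert the cheapest solution into a $k$-partition as described in Section 3. Its cost is at most
$$\tfrac43(1+\epsilon)^2(1+3\epsilon)\,OPT .$$
Rescaling $\epsilon$ by a constant, with $1/\epsilon$ an integer, gives the stated factor.

The number of queries is $n^{O(\epsilon^{-3})}$. The remaining work consists of the enumerations of Section 3.2 and linear programs of size $2^{O(1/\epsilon)}\operatorname{poly}(n)$. It is polynomial for fixed $\epsilon$. ∎

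## 5 Conclusion and open problems

With polynomially many value queries, the approximation threshold of Mon-Sub-$k$-MP is 2 for one round and $4/3$ for four or more rounds.

The thresholds for two and three rounds remain open. It is also open whether a constant number of rounds can reach $4/3+\epsilon$ when the exponent in the number of queries is independent of $\epsilon$. Our argument relies on monotonicity throughout, and we do not know how many rounds are needed to approach the optimal factor 2 for symmetric submodular functions.
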